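# Log-Determinant Updates for Three or More Sources: No Closed Form and Tight Hardness Bounds, with Application to Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square linear transform is often learned by minimizing a quadratic cost minus a log-determinant. When all filters share one covariance matrix, as in sparsifying transform learning, this nonconvex problem has a closed-form solution. In independent component and vector analysis, each filter has its own covariance matrix, and the optimality conditions are called the hybrid exact-approximate diagonalization (HEAD) equations. These have been solved for two sources, and a solution for $n\ge3$ sources has remained open. In this work, we settle the question negatively, over both the real and the complex numbers. For almost every input, no solution can be obtained from radicals and decompositions of matrices of size less than $n!$. Global minimization is NP-hard even when only three of the covariance matrices are distinct, whereas two distinct matrices admit a closed form. Moreover, when the matrices agree within a factor $\kappa\le 2$, the closed-form update of transform learning has error at most $n\log\kappa$. No polynomial-time algorithm improves this guarantee by more than a constant factor, unless P = NP.

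## 1. Introduction

Many algorithms for learning an invertible transform alternate between estimating latent variables and updating the transform. Their speed and their guarantees depend on whether the update can be carried out exactly. In this work, we study this question for the update used in source separation. We first recall the update of transform learning, its filter-dependent counterpart, and what is known about the latter. We then state our contributions.

### 1.1. Transform Learning with a Log-Determinant Penalty

Ravishankar and Bresler [15] learn a square sparsifying transform from compressive measurements. They exclude degenerate transforms with a penalty that combines the squared Frobenius norm and the negative log-determinant. Two properties of this penalty are central to their method. First, it depends only on the singular values and is minimized exactly at the unitary matrices. Second, it makes the transform update solvable by one Cholesky factorization and one singular value decomposition (SVD). The second property relies on all filters being fitted with the same covariance matrix.

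### 1.2. Filter-Dependent Covariances

In other learning problems, each filter weights the samples differently, so the update involves $n$ covariance matrices. This happens in majorization-minimization and EM algorithms for independent component analysis (ICA) [1], and in independent vector analysis (IVA) [13]. It also happens in Gaussian mixtures with semi-tied covariances [6], and in maximum likelihood separation of Gaussian sources with known temporal statistics [18]. The standard remedy is to optimize one or a few filters at a time.

### 1.3. The HEAD Problem

The optimality conditions of the filter-dependent update are known as the HEAD equations [17], or as the sequentially drilled joint congruence (SeDJoCo) problem [18]. An equivalent determinant maximization problem was studied in [4]. A solution always exists, and there are typically many [19].

For two sources, a generalized eigendecomposition solves the problem [4, 14]. The same holds when one source is extracted from a Gaussian background, in which case only two of the matrices are distinct [11]. A closed-form solution for three or more sources is described as open by Ono [13] and by Scheibler [16]. The latter work solves a larger block subproblem exactly. To our knowledge, neither an obstruction to a general formula nor the complexity of the full update was known.

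### 1.4. Contributions

#### 1.4.1. Highlights

We prove that the HEAD equations have no closed-form solution for any $n\ge3$. This holds for every solution, including those that are not minimizers. We then turn to numerical algorithms. Here the two properties from Section 1.1 give matching bounds. The closed form provides an approximate solution, while the attraction of the penalty towards unitary matrices lets us encode hard combinatorial problems. We also show that hardness begins at exactly three distinct matrices.

Several proof ideas have precedents. Bajaj [2] used Galois theory to rule out formulas in optimization. We compute the Galois group by the strategy of Harris [10], which combines double transitivity with a transposition. Encoding disjointness by orthogonality is familiar from volume maximization over finite sets [3]. Our reductions pass through the sums of heterogeneous quadratic forms studied in [9]. Hardness for general quadratic objectives with orthogonality constraints is known [12], but we need this restricted class of objectives, with a gap or with only three forms.

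#### 1.4.2. Source Separation Application

Every instance of the update is a likelihood maximization for Gaussian sources with known variances. Our results therefore show that this maximum likelihood estimator has no closed form and is NP-hard to compute.

### 1.5. Organization

Section 2 presents the formulations and their basic properties. Section 3 describes what closed-form updates can achieve. Section 4 states the impossibility results, which are proved in the Appendix. Section 5 concludes.

## 2. Problem Formulations

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $(\cdot)^H$ is the conjugate transpose. The filters $w_1,\dots,w_n$ are the columns of $W\in\mathbb K^{n\times n}$, so the transform is $W^H$.

### 2.1. A Shared Covariance

Without its linear term, and after rescaling, the transform update of [15] is

$$\text{(P0)}\qquad \min_W\ \operatorname{tr}(W^HCW)-\log|\det W|^2,\qquad C\succ0 .$$

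The following proposition restates the two properties from Section 1.1.

**Proposition 2.1.** *If $W$ is invertible with unitary polar factor $U$, then*

$$\|W\|_F^2-\log|\det W|^2\ \ge\ n+\|W-U\|_F^2. \tag{2.1}$$

*If $C=LL^H$, then $L^{-H}$ solves (P0), and the minimum is $n+\log\det C$.*

*Proof.* Sum the inequality $\sigma^2-2\log\sigma\ge1+(\sigma-1)^2$ over the singular values of $W$. For the second claim, apply (2.1) to $L^HW$. ∎

### 2.2. Filter-Dependent Covariances

Given positive definite $C_1,\dots,C_n\in\mathbb K^{n\times n}$, the problem studied here is

$$\text{(P1)}\qquad J^*=\min_W\ J(W),\qquad J(W)=\sum_{i=1}^n w_i^HC_iw_i-\log|\det W|^2 .$$

The sublevel sets of $J$ are compact, so the minimum is attained. The stationary points are the solutions of the HEAD equations

$$w_j^HC_iw_i=\delta_{ij},\qquad 1\le i,j\le n. \tag{2.2}$$

Suppose that samples $x_1,\dots,x_T$ are modeled so that the variables $w_i^Hx_t$ are independent centered Gaussians with known variances $s_{it}>0$. Up to constants, the negative log-likelihood is $J$, with

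$$C_i=\frac1T\sum_{t=1}^T \frac{x_tx_t^H}{s_{it}}. \tag{2.3}$$

**Proposition 2.2.** *Every positive definite tuple $(C_1,\dots,C_n)$ has the form (2.3) with $T=n^2$.*

*Proof.* Choose $\nu>0$ so that every $R_i=C_i-\nu\sum_jC_j$ is positive definite. Then $n\nu<1$ and $C_i=R_i+\frac{\nu}{1-n\nu}\sum_jR_j$. An $LDL^H$ factorization writes each $R_j$ as a positive combination of $n$ matrices $xx^H$. Every $C_i$ is a positive combination of these $n^2$ matrices. ∎

### 2.3. A Unitary Counterpart

For positive semidefinite $A_1,\dots,A_n$, consider

$$\text{(P2)}\qquad \Phi^*=\min_{U^HU=I}\Phi(U),\qquad \Phi(U)=\sum_{i=1}^n u_i^HA_iu_i .$$

The log-determinant penalty enforces the unitary constraint with a loss that does not depend on $n$.

**Proposition 2.3.** *Let $0\preceq A_i\preceq\alpha I$ and $C_i=I+\epsilon A_i$, with $\epsilon>0$. Then*

$$\frac{\epsilon\,\Phi^*}{1+\alpha\epsilon}\ \le\ J^*-n\ \le\ \epsilon\,\Phi^* .$$

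*Proof.* For unitary $U$ we have $J(U)=n+\epsilon\Phi(U)$, which gives the upper bound. Now let $W$ have polar factor $U$, and put $d=\|W-U\|_F$. The function $\sqrt\Phi$ is a seminorm bounded by $\sqrt\alpha\,\|\cdot\|_F$. The Cauchy–Schwarz inequality and (2.1) give

$$\Phi^*\le\big(\sqrt\alpha\,d+\sqrt{\Phi(W)}\big)^2\le(\alpha+\epsilon^{-1})\big(d^2+\epsilon\Phi(W)\big)\le(\alpha+\epsilon^{-1})\big(J(W)-n\big).\qquad∎$$

## 3. Closed-Form Updates and Properties

### 3.1. The Whitening Update

One can ignore the differences among the $C_i$, solve (P0), and rescale the filters.

**Proposition 3.1.** *Suppose that $C\preceq C_i\preceq\kappa C$ for all $i$, where $C=LL^H\succ0$. Let $W$ be obtained by scaling the columns of $L^{-H}$ so that $w_i^HC_iw_i=1$. Then $J(W)\le J^*+n\log\kappa$.*

*Proof.* Proposition 2.1 gives $J^*\ge n+\log\det C$. Each column of $L^{-H}$ is divided by a number in $[1,\sqrt\kappa]$, so $J(W)\le n+\log\det C+n\log\kappa$. ∎

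### 3.2. Jointly Diagonalizable Matrices

The next proposition covers the known solvable cases from Section 1.3. We include it for comparison and do not claim it as new.

**Proposition 3.2.** *Suppose that $G^HC_iG=\operatorname{diag}(c_{i1},\dots,c_{in})$ for all $i$, where $G$ is invertible with columns $g_j$. Let the permutation $p$ minimize $\prod_ic_{i,p(i)}$. Then $w_i=g_{p(i)}/\sqrt{c_{i,p(i)}}$ solves (P1).*

*Proof.* By duality for the assignment problem, there are $a_i,b_j>0$ with $a_ib_j\le c_{ij}$, and with equality for $j=p(i)$. Apply (2.1) to $\operatorname{diag}(\sqrt b)\,G^{-1}W\operatorname{diag}(\sqrt a)$. For every $W$, this gives

$$J(W)\ge n+\sum_i\log c_{i,p(i)}-\log|\det G|^2 .$$

The stated filters attain this bound. ∎

Any two positive definite matrices are jointly diagonalizable. Thus (P1) is solved by a generalized eigendecomposition whenever the $C_i$ take at most two distinct values.

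## 4. Impossibility Results

### 4.1. Preliminaries

We first make the notion of a closed form precise. Let $K_0$ be the field generated over $\mathbb Q$ by the real and imaginary parts of the entries of the $C_i$.

**Definition 4.1.** A matrix has a *closed form of order $m$* if its entries lie in the last field of a finite tower $K_0\subset K_1\subset\dots\subset K_r\subset\mathbb C$. Each $K_j$ must be obtained from $K_{j-1}$ by adjoining either a radical of any index, or a root of a polynomial over $K_{j-1}$ of degree at most $m$.

Towers can be concatenated, and they can be conjugated because $K_0$ is real. The definition therefore allows arithmetic, conjugation, matrix inversion, and Cholesky and QR factorizations. It also allows any finite number of eigendecompositions, generalized eigendecompositions and SVDs of size at most $m$, with eigenspace bases computed by elimination and orthogonalization. The tower may depend on the input, so sorting and case distinctions are allowed too. The updates in Section 3 have order $n$ when $C$ is one of the $C_i$, or when only two of the $C_i$ are distinct, respectively.

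### 4.2. Main Results

The first theorem answers the question in Section 1.3.

**Theorem 4.2.** *Let $n\ge3$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$. Suppose that the free real parameters of $C_1,\dots,C_n$ are algebraically independent over $\mathbb Q$, as holds for almost every input. Then no solution of (2.2) has a closed form of order less than $n!$.*

Theorem 4.2 also excludes formulas that are valid only on a small open set of inputs, such as the nearly jointly diagonalizable ones. Since $n!>n$, it has the following consequence.

**Corollary 4.3.** *For $n\ge2$, the HEAD equations can be solved by radicals and decompositions of $n\times n$ matrices if and only if $n=2$.*

The lack of a formula does not rule out an efficient numerical method. The next two theorems address such methods. Their instances are real and rational, and the statements hold whether $W$ ranges over real or complex matrices.

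**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For every fixed rational $\kappa\in(1,2]$, given matrices with $I\preceq C_i\preceq\kappa I$, it is NP-hard to distinguish between $J^*=n$ and $J^*\ge n+c\,n\log\kappa$.*

Together with Proposition 3.1, this determines the order of the best efficient guarantee.

**Corollary 4.5.** *Unless P = NP, the smallest worst-case error $J(W)-J^*$ attainable in polynomial time on these inputs is $\Theta(n\log\kappa)$. The whitening update attains this order.*

The last theorem shows that the solvable case of two matrices cannot be extended to three.

**Theorem 4.6.** *There is an absolute constant $c'$ such that computing $J^*$ within $n^{-c'}$ is NP-hard, even when $I\preceq C_i\preceq 2I$ and the $C_i$ take only three distinct values.*

On these instances, the construction in Proposition 2.2 works with $\nu=1/(4n)$ and takes polynomial time. We therefore obtain the following.

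**Corollary 4.7.** *Maximum likelihood estimation of the unmixing matrix is NP-hard for independent Gaussian sources with known time-varying variances.*

These results concern exact solutions and global minimization. They do not prevent iterative methods from finding approximate stationary points.

## 5. Conclusions

In this work, we showed that the closed-form update of transform learning does not extend to three or more sources with general covariances. The HEAD equations have no closed form of order below $n!$, and global minimization is hard for three distinct matrices. For matrices that agree within a factor of two, the update for a shared covariance already has the best polynomial-time guarantee up to a constant. The complexity of finding an arbitrary HEAD solution to exponentially high accuracy remains open.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.2

We first work with complex symmetric matrices and ordinary transposes. Let $\mathcal C$ be the space of $n$-tuples $C=(C_1,\dots,C_n)$ of such matrices, and let $N=\dim\mathcal C$. Let $\mathcal F\subset(\mathbb P^{n-1})^n$ be the set of *frames*, that is, invertible matrices up to column scaling. It is irreducible of dimension $n(n-1)$. Define $\mathcal X\subset\mathcal C\times\mathcal F$ by

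$$w_j^TC_iw_i=0\qquad(j\ne i), \tag{A.1}$$

and let $\pi:\mathcal X\to\mathcal C$ be the projection.

Write $v_i$ for column $i$ of $W^{-T}$. Then (A.1) says that $C_iw_i\in\mathbb Cv_i$. For any nonzero $w_i$ and $v_i$, this imposes exactly $n-1$ linear conditions on $C_i$. Thus $\mathcal X$ is a vector bundle over $\mathcal F$, and it is smooth and irreducible of dimension $N$.

The proof establishes the following facts in turn.

1. The map $\pi$ has degree $D\ge n!$.
2. Its monodromy group is doubly transitive.
3. That group contains a transposition, and is therefore $S_D$.
4. The corresponding group for Hermitian inputs has $S_D$ as a subquotient.
5. These groups are incompatible with Definition 4.1.

The first lemma counts the solutions near a diagonal instance (cf. [19]).

**Lemma A.1.** *The map $\pi$ is dominant, and its degree $D$ is at least $n!$.*

*Proof.* Let $C_i=\operatorname{diag}(c_{i1},\dots,c_{in})$, where all $2\times2$ minors of $(c_{ij})$ are nonzero. Every permutation matrix solves (A.1). Write $W=I+F$, where $F$ has zero diagonal. The linearization of (A.1) at $F=0$ is $c_{ii}F_{ij}+c_{ij}F_{ji}=0$. It splits into $2\times2$ systems with determinants $c_{ii}c_{jj}-c_{ij}c_{ji}\neq0$. The same holds at each permutation. By the implicit function theorem, all nearby inputs have at least $n!$ solutions. ∎

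Over a dense Zariski open set $\mathcal C^\circ$, on which we take all $C_i$ to be invertible, $\pi$ is a covering with $D$ sheets. Let $\mathcal G\subset S_D$ be its monodromy group. Shrinking $\mathcal C^\circ$ to a smaller dense Zariski open set does not change $\mathcal G$.

**Lemma A.2.** *For $n\ge3$, the group $\mathcal G$ is doubly transitive.*

*Proof.* Consider the triples $(C,W,W')$ in which $C\in\mathcal C^\circ$ and $W,W'$ are distinct solution frames. They form a covering of $\mathcal C^\circ$, so every component has dimension $N$. We must show that there is only one component.

Put $M=W^{-1}W'$, with columns $m_i$. After a congruence, we may assume that $W=I$. The conditions on $C_i$ are then $C_ie_i\in\mathbb Ce_i$ and $C_im_i\in\mathbb Cv_i'$, where $v_i'=M^{-T}e_i$.

If $m_i$ is not parallel to $e_i$, the map $C_i\mapsto(C_ie_i,C_im_i)$ has image $\{(y,z):m_i^Ty=e_i^Tz\}$, of dimension $2n-1$. The pair $(\alpha e_i,\beta v_i')$ lies in this image exactly when $\alpha M_{ii}=\beta(M^{-1})_{ii}$. Each index therefore has one of three types.

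- (a) The vector $m_i$ is not parallel to $e_i$, and $(M_{ii},(M^{-1})_{ii})\ne(0,0)$. There are $2n-2$ independent conditions on $C_i$.
- (b) $M_{ii}=(M^{-1})_{ii}=0$. There are $2n-3$ conditions.
- (c) The vector $m_i$ is parallel to $e_i$. Invertibility of $C_i$ forces $v_i'$ to be parallel to $e_i$, so $M_{il}=0$ for $l\ne i$. There are $n-1$ conditions.

The triples with all indices of type (a) form an open subset of a vector bundle over an open subset of $\mathcal F^2$. This set is irreducible.

Now fix the sets $I_b$ and $I_c$ of indices of types (b) and (c), not both empty. Put $r=|I_b|+(n-1)|I_c|$. If the admissible frames $M$ have codimension $r'$ in $\mathcal F$, then the corresponding triples have dimension at most $N+r-r'$. It suffices to show that $r'>r$.

The conditions $M_{ii}=0$ for $i\in I_b$, and $m_i\parallel e_i$ for $i\in I_c$, define a product $\mathcal L$ of projective linear spaces. It is irreducible of codimension $r$. We show that the admissible frames satisfy a further nontrivial equation on $\mathcal L$.

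Suppose that $i\in I_c$. Since the frames are distinct, there is an index $l\notin I_c$. The required equation $M_{il}=0$ does not hold identically on $\mathcal L$.

Suppose instead that $I_c$ is empty. Then $\mathcal L$ contains $\mathbf 1\mathbf 1^T-I$, whose inverse has diagonal entries $(2-n)/(n-1)\ne0$. So the required equation $(M^{-1})_{ii}=0$, for $i\in I_b$, does not hold identically on $\mathcal L$.

In both cases $r'>r$. ∎

We next construct an input at which two solutions merge. Let $E=\mathbf 1\mathbf 1^T-I$, with columns $u_i=\mathbf 1-e_i$. Let $\Pi_i$ be the orthogonal projector onto $\{e_i,u_i\}^\perp$, and put

$$C_i^0=e_ie_i^T-\frac{u_iu_i^T}{n-1}+\tau\Pi_i .$$

Then $C_i^0e_i=e_i$ and $C_i^0u_i=-u_i$. In particular, $(C^0,I)\in\mathcal X$.

**Lemma A.3.** *Let $n\ge3$. For a suitable $\tau\ne0$, the map $\pi$ near $(C^0,I)$ is a double cover branched along a smooth hypersurface $\Delta$. At $C\in\Delta$, with double solution $W$, the tangent space is*

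$$T_C\Delta=\Big\{\dot C:\ \sum_iz_i^T\dot C_iw_i=0\Big\}, \tag{A.2}$$

*where $(w_i,z_i)\to(e_i,u_i)$ as $C\to C^0$.*

*Proof.* Use the chart $W=I+F$, where $F$ has zero diagonal and columns $f_i$. Near $(C^0,I)$, the solutions of (A.1) are the critical points of

$$\varphi_C(F)=\tfrac12\sum_i\log(w_i^TC_iw_i)-\log\det W .$$

At $C^0$, we have

$$\varphi_{C^0}(F)=\tfrac12H(F)-\tfrac13\operatorname{tr}F^3+O(\|F\|^4),\qquad H(F)=\sum_if_i^TC_i^0f_i+\operatorname{tr}F^2 .$$

The matrix $E$ lies in the kernel of the quadratic form $H$, because $-\sum_if_i^Tu_i+\operatorname{tr}(EF)=0$ for all $F$.

The coefficient of $\tau$ in $H$ is a quadratic form with kernel $\mathcal U=\{F:f_i=t_iu_i\}$. On $\mathcal U$, the form $H$ equals $(\sum t_i)^2-n\sum t_i^2$, which is nondegenerate modulo $E$. Hence the determinant of $H$ modulo $E$ is a nonzero polynomial in $\tau$. Choose $\tau\neq0$ outside its roots. The kernel of $H$ is then exactly $\mathbb CE$.

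Write $F=tE+F'$, with $F'$ in a fixed complement of $E$. The implicit function theorem solves the critical point equations in $F'$, and gives $F'=O(t^2)$ at $C^0$. One equation $\psi(C,t)=0$ remains, where $\psi$ is the derivative of $\varphi_C$ along $E$. It satisfies

$$\psi(C^0,t)=-t^2\operatorname{tr}E^3+O(t^3),\qquad \partial_C\psi(C^0,0)[\dot C]=\sum_iu_i^T\dot C_ie_i .$$

Here $\operatorname{tr}E^3=n(n-1)(n-2)\ne0$. By Weierstrass preparation, the equation becomes $(t-a(C))^2=b(C)$, with $b(C^0)=0$ and $db(C^0)\ne0$. This proves the first claim, with $\Delta=\{b=0\}$.

At $C\in\Delta$, the Hessian has a one-dimensional kernel, spanned by a matrix $\dot W$ close to $E$. The space $T_C\Delta$ is the image of $d\pi$ at the double solution. It consists of those $\dot C$ for which the mixed derivative of $\varphi$ along $\dot C$ and $\dot W$ vanishes. With $q_i=w_i^TC_iw_i$, this is (A.2) for

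$$z_i=\frac{\dot w_i}{q_i}-\frac{\dot w_i^TC_iw_i}{q_i^2}\,w_i .\qquad∎$$

To obtain a transposition, we must check that no other solutions merge, or become singular matrices, along $\Delta$.

**Lemma A.4.** *For $n\ge3$, the group $\mathcal G$ contains a transposition. Consequently, $\mathcal G=S_D$.*

*Proof.* Let $\mathcal B\subset(\mathbb P^{n-1})^{2n}$ be the closure of the set of pairs of frames $(W,W^{-T})$. Define

$$\overline{\mathcal X}=\{(C,w,v):\ (w,v)\in\mathcal B,\ \ C_iw_i\in\mathbb Cv_i\ \text{for all } i\}.$$

This is a vector bundle over $\mathcal B$, and it contains $\mathcal X$ as a dense open subset. Thus (A.1) holds on all of it. The map $\pi$ extends to a proper map on $\overline{\mathcal X}$. For $y=(C,w',v')\in\overline{\mathcal X}$, let

$$\Lambda_y=\{\dot C:\ \dot C_iw_i'\in\mathbb Cv_i'\ \text{for all } i\}$$

be the fiber of the bundle through $y$, viewed as a linear subspace of $\mathcal C$.

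Let $\mathcal Z$ be the union of $\overline{\mathcal X}\setminus\mathcal X$ and the critical points of $\pi$ in $\mathcal X$. Both $\mathcal Z$ and $\pi(\mathcal Z)$ are closed algebraic sets of dimension at most $N-1$, and $\Delta\subset\pi(\mathcal Z)$. Choose $C\in\Delta$ close to $C^0$ and outside the following sets, each of dimension at most $N-2$:

- the singular locus of $\pi(\mathcal Z)$;
- the image of the singular locus of $\mathcal Z$;
- the image of the smooth points of $\mathcal Z$ at which $\pi|_{\mathcal Z}$ has rank below $N-1$.

Near $C$, the set $\pi(\mathcal Z)$ then coincides with $\Delta$.

Let $y=(C,w',v')\in\mathcal Z$. We claim that $\Lambda_y\subset T_C\Delta$. If $y\notin\mathcal X$, then $\Lambda_y$ is a linear space through $C$ contained in $\pi(\mathcal Z)$, and the claim follows. If $y\in\mathcal X$, then the image of $d\pi_y$ is a proper subspace containing $T_C\Delta$. It therefore equals $T_C\Delta$, and it contains $\Lambda_y$.

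Fix $i$, and take any $a$ with $a^Tw_i'=0$. The tuple with $\dot C_i=aa^T$ and all other components zero lies in $\Lambda_y$. By (A.2), $(a^Tz_i)(a^Tw_i)=0$. One of these two linear factors must vanish on the whole hyperplane of such $a$. Hence each $w_i'$ is parallel to $w_i$ or to $z_i$.

For $j\neq i$, we have

$$e_j^TC_i^0u_i=-1,\qquad u_j^TC_i^0u_i=-(n-2).$$

By continuity, both $w_j^TC_iz_i$ and $z_j^TC_iz_i$ are nonzero. Since $w'$ satisfies (A.1), no $w_i'$ can be parallel to $z_i$. So $y$ is the double solution of Lemma A.3.

All other points over $C$ are thus regular points of $\pi$ in $\mathcal X$. By properness, a small loop around $\Delta$ near $C$ exchanges two sheets and fixes the others. Finally, a doubly transitive group that contains one transposition contains all of them. ∎

For Hermitian inputs, we treat $W$ and its conjugate as independent unknowns. Let $\mathcal X'$ consist of tuples of arbitrary complex matrices $C_i$, together with frames $W$ and $\widetilde W$, such that

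$$\widetilde w_j^TC_iw_i=0=\widetilde w_i^TC_iw_j\qquad(j\ne i).$$

Let $\pi'$ be the projection onto the matrices. A solution of (2.2) for Hermitian $C_i$ gives a point of $\mathcal X'$ with $\widetilde W=\overline W$.

**Lemma A.5.** *The variety $\mathcal X'$ is irreducible, and $\pi'$ is dominant and generically finite. For $n\ge3$, its monodromy group has $S_D$ as a subquotient.*

*Proof.* The equations say that the off-diagonal entries in row $i$ and column $i$ of $\widetilde W^TC_iW$ vanish. Thus $\mathcal X'$ is a vector bundle over $\mathcal F^2$, of total dimension $n^3$. It contains $\mathcal X$, as the set on which $\widetilde W=W$ and the $C_i$ are symmetric.

At the diagonal input of Lemma A.1, with $W=\widetilde W=I$, the linearized equations split into the pairs

$$c_{ii}\widetilde F_{ij}+c_{ij}F_{ji}=0,\qquad c_{ji}\widetilde F_{ij}+c_{jj}F_{ji}=0.$$

These are nonsingular. So $\pi'$ is regular at one point of $\mathcal X$, and hence on a dense Zariski open subset of $\mathcal X$. Shrink $\mathcal C^\circ$ so that $\pi'$ is regular at all points of $\mathcal X$ above it.

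Choose finitely many loops in $\mathcal C^\circ$ that generate $\mathcal G$. Perturb them slightly, with a common base point, into the Zariski open set over which $\pi'$ is a covering. This is possible because its complement has real codimension at least two. The $D$ regular solutions persist along the perturbed loops and undergo the same permutations. These loops generate a subgroup that maps onto $S_D$. ∎

*Proof of Theorem 4.2.* We use the standard fact that the monodromy group of a dominant, generically finite map of irreducible complex varieties equals the Galois group of the normal closure of the corresponding function field extension [10].

Both $\mathcal X$ and $\mathcal X'$ are defined over $\mathbb Q$ and irreducible over $\mathbb C$. By algebraic independence, the input is a generic point, over $\mathbb Q(\sqrt{-1})$, of the target of $\pi$ in the real case and of $\pi'$ in the complex case. The points of its fiber are therefore all conjugate over $K=K_0(\sqrt{-1})$. The Galois group over $K$ of the field that they generate contains the monodromy group. By Lemmas A.4 and A.5, it has the alternating group $A_D$ as a subquotient. This group is simple, since $D\ge6$.

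Suppose that a solution $W$ has a closed form of order $m<n!$. Then $W$ and $\overline W$ lie in a common tower over $K$ of the type in Definition 4.1. The normal closure of this tower contains one point of the fiber, and hence all of them.

This normal closure is built in stages by splitting binomials and polynomials of degree at most $m$. So each composition factor of its Galois group is cyclic or is a subquotient of $S_m$. Being simple, $A_D$ must be a subquotient of one of these factors. This is impossible, because $A_D$ is nonabelian and $D!/2>(D-1)!\ge m!$. ∎

### A.2. Proof of Theorem 4.4

We use the following result of Feige [5]. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some absolute $\theta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\theta$ of the clauses.

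Take such a formula with $q$ clauses and $3q/5$ variables. Introduce a coordinate vector $e_\ell$ for each literal $\ell$, and a coordinate vector $e_{h,\ell}$ for each occurrence of $\ell$ in a clause $h$. The dimension is $n=21q/5$. For literals $\ell$, variables $v$ and clauses $h$, define

$$f_\ell=e_\ell+\sum_{h\ni\ell}e_{h,\ell},\qquad E_v=\operatorname{span}\{f_v,f_{\neg v}\},\qquad E_h=\operatorname{span}\{e_{h,\ell}:\ell\in h\}.$$

The vectors $f_v$ and $f_{\neg v}$ are orthogonal, and $\|f_v\|^2+\|f_{\neg v}\|^2=7$.

Assign one column of $U$ to each variable and to each clause. For these columns, let $A_i$ be the orthogonal projector onto $E_i^\perp$, which is rational. For the remaining columns, let $A_i=0$.

**Lemma A.6.** *If the formula is satisfiable, then $\Phi^*=0$. If every assignment violates at least $\theta q$ clauses, then $\Phi^*\ge\theta q/840$.*

*Proof.* Take a satisfying assignment. For each variable, choose $f_\ell/\|f_\ell\|$ for its false literal $\ell$. For each clause $h$, choose $e_{h,\ell}$ for one true literal $\ell\in h$. These vectors have disjoint supports. Completing them to an orthonormal basis gives $\Phi=0$.

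Now let $U$ be any unitary matrix. Let $p_i$ be the projection of $u_i$ onto $E_i$, and let $r_i=\|u_i-p_i\|$. Then $\Phi(U)=\sum r_i^2$. For each variable $v$, expand $p_v$ in $f_v$ and $f_{\neg v}$, and declare false a literal whose coefficient has the larger modulus. We claim that each violated clause $h$ satisfies

$$r_h^2+\sum_{v\text{ in }h}r_v^2\ge\frac1{168}. \tag{A.3}$$

We may assume that every term is at most $1/2$. Then $\|p_h\|^2\ge1/2$, so $p_h$ has a coordinate $(h,\ell)$ of squared modulus at least $1/6$. Let $v$ be the variable of $\ell$. Since $\ell$ is false and $\|p_v\|^2\ge1/2$, the coefficient of $f_\ell$ in $p_v$ has squared modulus at least $1/14$. The supports of $p_h$ and $p_v$ share only the coordinate $(h,\ell)$. As $u_h^Hu_v=0$,

$$\frac1{\sqrt{84}}\le|p_h^Hp_v|=|p_h^Hp_v-u_h^Hu_v|\le r_h+r_v .$$

This proves (A.3). Summing over the violated clauses counts each $r_i^2$ at most five times, so $5\Phi(U)\ge\theta q/168$. ∎

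*Proof of Theorem 4.4.* Put $C_i=I+(\kappa-1)A_i$, and apply Proposition 2.3 with $\alpha=1$. A satisfiable formula gives $J^*=n$. In the other case, the inequality $(\kappa-1)/\kappa\ge\frac12\log\kappa$ gives

$$J^*-n\ \ge\ \frac{\kappa-1}{\kappa}\cdot\frac{\theta q}{840}\ \ge\ \frac{\theta}{7056}\,n\log\kappa .\qquad∎$$

### A.3. Proof of Theorem 4.6

Take a simple graph on the vertices $1,\dots,m$, where $m=2k$. Let $\beta$ be the largest number of edges between two complementary sets of $k$ vertices. Computing $\beta$ is NP-hard. Indeed, maximum cut in simple graphs is NP-hard [7, 8], and it reduces to this problem by doubling the number of vertices with isolated ones.

We first encode $\beta$ in a problem over two projectors. We then embed that problem in (P2) with three matrices, and finally pass to (P1). In this section, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Define

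$$\Gamma=\operatorname{diag}(1,\dots,m),\qquad \omega_{ab}=\frac{(a^2-b^2)^2}{a^2+b^2}\in[1,2m^2]\quad(a\ne b),\qquad \eta=\frac1{200m^5}.$$

Let $B$ be a symmetric matrix supported on the edges. On each edge, choose a positive rational entry of polynomial size with

$$(1-m^{-2})\,\omega_{ab}\le B_{ab}^2\le\omega_{ab}.$$

Then $\|B\|\le\sqrt2m^2$. Let $g^*$ be the minimum of

$$g(P,R)=\|\Gamma P-R\Gamma\|^2-2\eta\operatorname{tr}(BP)$$

over orthogonal projectors $P$ and $R$ of rank $k$ on $\mathbb K^m$.

**Lemma A.7.** *We have $|\,g^*/(4\eta^2)+\beta\,|\le0.3$.*

*Proof.* We first bound $g^*$ from below. The matrix $Z=\Gamma P-R\Gamma$ satisfies $aZ_{ab}-b\overline{Z_{ba}}=(a^2-b^2)P_{ab}$. By the Cauchy–Schwarz inequality,

$$g(P,R)\ge\sum_{a<b}\big(\omega_{ab}|P_{ab}|^2-4\eta B_{ab}|P_{ab}|\big). \tag{A.4}$$

Equal diagonal projectors give $g=0$, so $g^*\le0$. Take a minimizer, and put $u^2=\sum_{a<b}\omega_{ab}|P_{ab}|^2$. Then (A.4) gives $u^2\le4\eta mu$. Hence

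$$\rho^2:=\sum_{a\ne b}|P_{ab}|^2\le32\eta^2m^2<\tfrac14 .$$

Since $P^2=P$, we have $P_{aa}(1-P_{aa})=\sum_{b\ne a}|P_{ab}|^2$. The distances of the diagonal entries from $\{0,1\}$ therefore sum to at most $2\rho^2<1/2$. As $\operatorname{tr}P=k$, the set $V=\{a:P_{aa}>1/2\}$ has exactly $k$ elements.

For distinct $a,b$ on the same side of this bisection, $|1-P_{aa}-P_{bb}|\ge1/2$, and

$$|P_{ab}|\,|1-P_{aa}-P_{bb}|=\Big|\sum_{l\ne a,b}P_{al}P_{lb}\Big|\le\rho^2/2 .$$

So $|P_{ab}|\le\rho^2$ for such pairs. In (A.4), non-edges contribute nonnegative terms, and each cut edge contributes at least $-4\eta^2$. The uncut edges together contribute at least $-4\eta\cdot\sqrt2m\cdot\rho^2\cdot m^2/2$. Therefore

$$g^*\ge-4\eta^2\beta-91\eta^3m^5. \tag{A.5}$$

For the upper bound, take an optimal bisection $(V,V^c)$, and let $P_V$ be the coordinate projector onto $V$. For $a\in V$ and $b\notin V$, put

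$$F_{ba}=\frac{2\eta B_{ab}}{\omega_{ab}},\qquad F'_{ba}=\frac{2ab}{a^2+b^2}F_{ba}.$$

Both matrices have norm at most $\eta m$. Order the coordinates with $V$ first. Let $P$ and $R$ project onto the column spaces of $\binom{I}{F}$ and $\binom{I}{F'}$, respectively. Define

$$P_0=P_V+\begin{pmatrix}0&F^T\\F&0\end{pmatrix},$$

and define $R_0$ in the same way from $F'$. The formula $P=\binom IF(I+F^TF)^{-1}\binom IF^T$ gives $\|P-P_0\|\le2\|F\|^2\le2\eta^2m^2$. The same bound holds for $\|R-R_0\|$.

Let $\sigma$ be the sum of $B_{ab}^2/\omega_{ab}$ over the cut edges. Then $\beta-\frac14\le\sigma\le m^2/4$. Direct substitution gives

$$\|\Gamma P_0-R_0\Gamma\|^2=4\eta^2\sigma,\qquad 2\eta\operatorname{tr}(BP_0)=8\eta^2\sigma .$$

Replacing $(P_0,R_0)$ by $(P,R)$ changes $\Gamma P_0-R_0\Gamma$ by at most $4\eta^2m^3$ in norm. It therefore increases the first quantity by at most $9\eta^3m^4$, and changes the second by at most $6\eta^3m^4$. Hence

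$$g^*\le-4\eta^2(\beta-\tfrac14)+15\eta^3m^4. \tag{A.6}$$

The lemma follows from (A.5), (A.6), and the value of $\eta$. ∎

We now construct an instance of (P2) with $n=2m$. Put

$$\delta=\frac{\eta}{10m^3},\qquad S_2=2m^2I-\Gamma^2,\qquad S_1=S_2-2\eta B .$$

Then $0\preceq S_1,S_2\preceq2m^2I$. Assign to the first $k$ columns, the next $k$ columns, and the last $m$ columns the respective matrices

$$\begin{pmatrix}\delta^2S_1&0\\0&4I\end{pmatrix},\qquad\begin{pmatrix}4I&-4\delta\Gamma\\-4\delta\Gamma&\delta^2(4\Gamma^2+S_2)\end{pmatrix},\qquad 0 .$$

All three lie between $0$ and $5I$. Put $f^*=g^*+2m^3-\operatorname{tr}\Gamma^2$, and note that $f^*\le2m^3$.

**Lemma A.8.** *This instance satisfies $f^*-\eta^2/10\le\Phi^*/\delta^2\le f^*$.*

*Proof.* For $X,Y\in\mathbb K^{m\times k}$, define

$$f(X,Y)=2\|X^H\Gamma Y\|^2+\operatorname{tr}(X^HS_1X)+\operatorname{tr}(Y^HS_2Y).$$

If $X$ and $Y$ have orthonormal columns, expansion gives

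$$f(X,Y)=g(XX^H,\,I-YY^H)+2m^3-\operatorname{tr}\Gamma^2 .$$

The minimum of $f$ over such pairs is therefore $f^*$.

Write the first two column blocks of $U$ as $\binom X{X'}$ and $\binom{Y'}Y$. Then

$$\Phi(U)=4\|X'\|^2+4\|Y'-\delta\Gamma Y\|^2+\delta^2\operatorname{tr}(X^HS_1X)+\delta^2\operatorname{tr}(Y^HS_2Y). \tag{A.7}$$

For the upper bound, take $X$ and $Y$ attaining $f^*$, and put

$$Z=X^H\Gamma Y,\qquad X'=-\tfrac\delta2YZ^H,\qquad Y'=\delta\Gamma Y-\tfrac\delta2XZ .$$

The two blocks are orthogonal to each other, and (A.7) equals $\delta^2f^*$. Each block has Gram matrix at least $I$. Multiplying it by the inverse square root of that matrix makes its columns orthonormal and does not increase its cost. Completing to a unitary matrix gives $\Phi^*\le\delta^2f^*$.

For the lower bound, let $U$ be a minimizer. Orthogonality of the two blocks gives

$$\delta X^H\Gamma Y=-X^H(Y'-\delta\Gamma Y)-X'^HY .$$

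Since $\|X\|_2,\|Y\|_2\le1$, it follows from (A.7) that $\Phi^*\ge\delta^2f(X,Y)$. Also, the bound $\Phi^*\le2m^3\delta^2$ and the inequality $\|\Gamma Y\|^2\le m^3/2$ imply

$$\|X'\|^2\le m^3\delta^2/2,\qquad\|Y'\|^2\le2m^3\delta^2 .$$

Let $\widehat X$ and $\widehat Y$ be the polar factors of $X$ and $Y$. The matrices $\widehat X\widehat X^H-XX^H$ and $\widehat Y\widehat Y^H-YY^H$ are positive semidefinite, with traces $\|X'\|^2$ and $\|Y'\|^2$. The function $f$ is affine in each of $XX^H$ and $YY^H$, with coefficient matrices of spectral norm at most $4m^2$. Thus

$$f^*\le f(\widehat X,\widehat Y)\le f(X,Y)+10m^5\delta^2\le\Phi^*/\delta^2+\eta^2/10.\qquad∎$$

*Proof of Theorem 4.6.* Put $\epsilon=\eta^2/(100m^3)$ and $C_i=I+\epsilon A_i$. These matrices are rational, have polynomial size, lie between $I$ and $2I$, and take three values. Proposition 2.3 with $\alpha=5$, together with Lemma A.8, gives

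$$f^*-\frac{\eta^2}5\ \le\ \frac{J^*-n}{\epsilon\delta^2}\ \le\ f^* .$$

By Lemma A.7, the number

$$\frac1{4\eta^2}\Big(2m^3-\operatorname{tr}\Gamma^2-\frac{J^*-n}{\epsilon\delta^2}\Big)$$

is within $0.35$ of $\beta$. An error of at most $\epsilon\delta^2\eta^2/2$ in $J^*$ changes this number by at most $1/8$, so rounding still recovers $\beta$. This tolerance is at least $n^{-c'}$ for an absolute constant $c'$. ∎
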